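\documentclass{article}

\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amsfonts,amsthm}
\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage{hyperref}

\newcommand{\bE}{\mathbb E}
\newcommand{\bP}{\mathbb P}
\newcommand{\bR}{\mathbb R}
\newcommand{\cD}{\mathcal D}
\newcommand{\cT}{\mathcal T}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\title{Estimating the Best Mean without Finding the Best Arm:\\
A Short Proof of the PAC Bounds for Mechanism Design}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We give a short proof of the theorem of Osogami, Kinoshita, and Wasserkrug that $\Theta((K/\varepsilon^2)\log(1/\delta))$ samples are necessary and sufficient to estimate the best mean of a $K$-armed bandit within $\varepsilon$ with probability $1-\delta$. This theorem underlies their probably approximately correct (PAC) approach to mechanism design. Its original proof relies on an optimal algorithm for best arm identification and on the optimality of the sequential probability ratio test. We use neither. Our estimator adds a fixed bonus to the total reward of each arm, plays greedily, and returns the average of all observed rewards. Its analysis applies one elementary tail bound twice, however many arms there are. The lower bound follows from the inequalities of Jensen and Cauchy--Schwarz. Both bounds are explicit, and their ratio tends to four as $\varepsilon,\delta\to0$.
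\end{abstract}

\section{Introduction}
\label{sec:intro}

A mediator who runs a market for the benefit of its participants has to set payments that keep them truthful and willing to take part, while meeting a budget. Osogami, Kinoshita, and Wasserkrug \cite{okw} show that, under an explicit feasibility condition, one constant per player is enough to specify such payments. Each constant is determined by a minimum of conditional expectations of the social welfare. With $N$ players and $K$ types per player, these expectations range over $K^N$ type profiles, so they are estimated from samples.

This leads to best mean estimation (BME): approximate the largest mean among $K$ arms that can be sampled adaptively. The main theorem of \cite{okw}, Theorem~2 there, states that BME has sample complexity $\Theta((K/\varepsilon^2)\log(1/\delta))$. The hard part of the upper bound is the absence of a factor $\log K$. Estimating every mean and taking a union bound costs order $(K/\varepsilon^2)\log(K/\delta)$ samples. In \cite{okw}, the extra factor is removed by calling an optimal algorithm for best arm identification (BAI), whose analysis contains the difficulty.

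We instead estimate the best mean by the average of all rewards collected. This average is unlikely to be much too high under any policy, since no arm has a mean above the best one. To keep it from being too low, we always pull the arm with the largest index
\[
\frac{\text{total reward of the arm}+b}{\text{number of pulls of the arm}},
\]
where $b$ is a constant. Suppose that the index of one best arm never drops below a level $x$. Then every arm has index at least $x$ whenever it is pulled. Each arm therefore earns $x$ per pull, up to a total shortfall of $b+1$. This step is deterministic, so no union bound over arms arises.

Our contribution is a complete proof along these lines. After fixing notation (Section~\ref{sec:settings}), we first recall how estimates give a mechanism with a PAC guarantee (Section~\ref{sec:mechanism}). That step is already short in \cite{okw}, and we prove it only to make the application self-contained. Second, we establish the upper bound for BME by the argument above. Third, we establish the lower bound by a standard change of measure, written out in full (both in Section~\ref{sec:bme}). The whole proof of the two bounds is in Appendix~\ref{sec:proof:bme}. Section~\ref{sec:prior} compares it with earlier proofs and identifies the ideas that we borrow.

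\section{Related work}
\label{sec:prior}

The closest work is \cite{okw}, whose theorems we reprove. Its upper bound identifies a nearly best arm and then samples that arm afresh, a reduction also found in \cite[Lemma~4.2]{clq}. Its lower bound interleaves two copies of an estimator to test the bias of a coin, and then appeals to the optimality of the sequential probability ratio test.

The standard way to remove $\log K$ from BAI is Median Elimination \cite{emm}, which remains in use for this purpose \cite{jtwz,yzz}. It halves the set of arms in phases, with geometric schedules for accuracy and confidence, and its proof bounds the number of overestimated arms in each phase. Other optimal algorithms use more aggressive elimination \cite{hks}, or multi-level challenges against a candidate arm that accumulates a budget \cite{aw}. Our proof has no phases or schedules, and it never bounds the estimation error of an individual suboptimal arm.

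Estimating an optimal value by the average reward of a bandit policy is an established idea in planning \cite{cfhm,ks}. It suggests another route to the upper bound: run a policy with expected regret $O(\sqrt{KT})$ over $T$ rounds \cite{ab}, and take the median of $O(\log(1/\delta))$ independent averages. The difficulty then lies in the regret theorem. For the index policy MOSS, this takes a peeling argument for the best arm and a separate bound on the pulls of each other arm \cite[Chapter~9]{ls}. We need neither step, and a single run reaches confidence $1-\delta$.

The form of our index is not new. It is a variant of optimistic initialization \cite{sb}. Bonuses inversely proportional to the number of pulls are used in \cite{szz}, to obtain light-tailed regret with expectation $O(\sqrt{KT\log T})$, and belong to the family studied in \cite{cl}. Tracking the lowest value that an index ever takes is also familiar, from Weber's proof of the Gittins index theorem \cite{weber} and from analyses of greedy policies \cite{jlp,zlw}. What we add is the observation that, with a constant bonus, this lowest value bounds the \emph{realized} reward of every arm, which gives the optimal PAC bound at once. We are not aware of an earlier proof of the theorem by this argument.

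Our remaining tools are classical. The tail bound combines results of Hoeffding \cite{hoeffding} and Ville \cite{ville}; see \cite{hrms} for a general account. For the lower bound, raising the mean of one arm is the usual construction \cite{acfs,mt,kcg}, and the use of Jensen and Cauchy--Schwarz comes from the proof of the Bretagnolle--Huber inequality \cite{bh}. We claim no new idea in that half.

\section{Settings}
\label{sec:settings}

A $K$-armed bandit consists of $K\ge1$ unknown distributions on $[0,1]$, with means $\mu_1,\ldots,\mu_K$ and best mean $\mu_\star=\max_k\mu_k$. We regard each arm as holding an i.i.d.\ sequence of rewards, drawn in advance and independently of the other arms. A pull reveals the next unused term. We write $I_s$ for the arm pulled in round $s$ and $X_s$ for the reward. Given the past and $I_s$, the reward $X_s$ has the distribution of arm $I_s$. Logarithms are natural.

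\begin{definition}
A possibly randomized algorithm is an $(\varepsilon,\delta)$-PAC BME if, on every $K$-armed bandit, its output $\hat\mu$ satisfies $\Pr(|\hat\mu-\mu_\star|\le\varepsilon)\ge1-\delta$. It has sample complexity $T$ if it never makes more than $T$ pulls.
\end{definition}

In the application, there are $N\ge2$ players. Player $n$ has a type $t_n$ in a set $\cT_n$ of at most $K$ types, each of positive probability under a common prior $\bP$ on profiles $t=(t_1,\ldots,t_N)$. The types may be dependent. A decision $d$ in a finite set $\cD$ is worth $v(d;t_n)$ to player $n$, and utility is value minus payment. Let $\phi^\star(t)$ maximize $\sum_n v(d;t_n)$ over $d$, and let $w^\star(t)$ be the maximum. Given reports $t$, the Vickrey--Clarke--Groves (VCG) mechanism with constant pivot rule $\eta\in\bR^N$ selects $\phi^\star(t)$ and charges player $n$
\begin{align}
\tau_n(t)=\eta_n-\sum_{m\ne n}v(\phi^\star(t);t_m).
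\label{eq:payment}
\end{align}

Four properties are sought, for a given function $\theta$ of types and a given $\rho\in\bR$. Decision efficiency (DE) asks that the decision maximize the total value. Dominant strategy incentive compatibility (DSIC) asks that a truthful report be optimal whatever the others report. Individual rationality and weak budget balance ask that
\begin{align*}
\mbox{[$\theta$-IR]}\qquad & \bE[v(\phi^\star(t);t_n)-\tau_n(t)\mid t_n]\ge\theta(t_n)\quad\text{for all $n$ and $t_n\in\cT_n$},\\
\mbox{[$\rho$-WBB]}\qquad & \textstyle\sum_n\bE[\tau_n(t)]\ge\rho.
\end{align*}

\section{Learning a pivot rule with a PAC guarantee}
\label{sec:mechanism}

The pivot rules of \cite{okw} are built from the $N+1$ numbers
\[
\kappa_n=\min_{t_n\in\cT_n}\bigl\{\bE[w^\star(t)\mid t_n]-\theta(t_n)\bigr\},
\qquad
\lambda=\bE[w^\star(t)]+\frac{\rho}{N-1}.
\]
Estimates can replace these numbers if a margin is left for their errors:

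\begin{theorem}[Theorem~1 of \cite{okw}]
\label{thrm:mechanism}
Let $\varepsilon',\varepsilon''>0$, $0<\delta<1$, and $\delta'=1-(1-\delta)^{1/(N+1)}$. Let $\tilde\kappa_1,\ldots,\tilde\kappa_N,\tilde\lambda$ be independent estimates such that each of the events $|\tilde\kappa_n-\kappa_n|\le\varepsilon'$ and $|\tilde\lambda-\lambda|\le\varepsilon''$ has probability at least $1-\delta'$. Then, with probability at least $1-\delta$, every $\eta$ with
\begin{align}
\eta_n\le\tilde\kappa_n-\varepsilon'\quad\text{for all $n$},
\qquad
\sum_n\eta_n=(N-1)(\tilde\lambda+\varepsilon'')
\label{eq:simplex}
\end{align}
gives a VCG mechanism that satisfies DE, DSIC, $\theta$-IR, and $\rho$-WBB.
\end{theorem}

The substitution $\tilde d_n=\tilde\kappa_n-\eta_n$ turns \eqref{eq:simplex} into the simplex of \cite{okw}. As there, no mechanism is promised when the simplex is empty. Since $-\kappa_n$ is the best mean of a bandit whose arms are the types of player $n$, the estimator of Section~\ref{sec:bme} supplies the estimates at the following cost:

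\begin{proposition}[Proposition~1 of \cite{okw}]
\label{prop:cost}
Suppose that we can sample from $\bP$ and from each $\bP[\,\cdot\mid t_n]$, and that $w^\star(t)$ and each $\theta(t_n)-w^\star(t)$ lie in known intervals of length $R$. For $\varepsilon'=\varepsilon''=\varepsilon\le R$, the estimates in Theorem~\ref{thrm:mechanism} can be obtained with $O(NK(R/\varepsilon)^2\log(N/\delta))$ evaluations of $w^\star$.
\end{proposition}

In \cite{okw}, rewards are scaled so that $R=1$.

\section{Estimating the best mean by the average reward}
\label{sec:bme}

We now state the main theorem, with explicit constants:

\begin{theorem}[Theorem~2 of \cite{okw}]
\label{thrm:bme}
The least sample complexity $T^\star$ of an $(\varepsilon,\delta)$-PAC BME is $\Theta((K/\varepsilon^2)\log(1/\delta))$. Precisely, for all $K\ge1$ and $0<\varepsilon,\delta<1/2$,
\begin{align}
\frac{(1-2\varepsilon)K}{8\varepsilon^2}\log\frac{1}{4\delta(1-\delta)}
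\;\le\; T^\star\;\le\;
\left\lceil\frac{K}{2\varepsilon^2}\log\frac2\delta+\frac{2K}{\varepsilon}\right\rceil.
\label{eq:main}
\end{align}
\end{theorem}

The $\Theta$ is uniform over all $K$ and all $\varepsilon,\delta\le c$, for any fixed $c<1/2$; some such restriction is necessary (Appendix~\ref{sec:detail}). The upper bound is attained by Algorithm~\ref{alg:greedy}.

\begin{algorithm}[ht]
\caption{Greedy with a constant bonus}
\label{alg:greedy}
\begin{algorithmic}[1]
\REQUIRE $\varepsilon,\delta$
\STATE $b\gets\log(2/\delta)/(4\varepsilon)$; \ $T\gets\lceil 2K(b+1)/\varepsilon\rceil$; \ $S_k\gets0$ and $m_k\gets0$ for every arm $k$
\FOR{$s=1,\ldots,T$}
\STATE Pull the first arm $k$ that maximizes the index $(S_k+b)/m_k$, read as $+\infty$ if $m_k=0$
\STATE $S_k\gets S_k+X_s$; \ $m_k\gets m_k+1$
\ENDFOR
\RETURN $\hat\mu=(X_1+\cdots+X_T)/T$
\end{algorithmic}
\end{algorithm}

The only probabilistic tool in its analysis is the classical bound on the chance that a sum crosses a line:

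\begin{lemma}
\label{lemma:line}
Let $Y_1,\ldots,Y_T$ take values in $[0,1]$, with $\bE[Y_j\mid Y_1,\ldots,Y_{j-1}]\le\mu$ for all $j$. For $a,b>0$, with probability at least $1-e^{-8ab}$,
\[
Y_1+\cdots+Y_j\le j(\mu+a)+b\qquad\text{for all $j\le T$}.
\]
\end{lemma}

We apply it once to the collected rewards, to bound $\hat\mu$ from above. We apply it once more to a best arm, to keep its index at or above $\mu_\star-\varepsilon/2$. The deterministic step from Section~\ref{sec:intro} then bounds $\hat\mu$ from below, which gives the following lemma:

\begin{lemma}
\label{lemma:upper}
For all $\varepsilon>0$ and $0<\delta<1$, Algorithm~\ref{alg:greedy} is an $(\varepsilon,\delta)$-PAC BME. Its sample complexity is the right-hand side of \eqref{eq:main}.
\end{lemma}

For the lower bound, we compare a bandit of identical arms with the $K$ bandits obtained by raising one mean. The estimator must gather evidence of order $\log(1/\delta)$ against each of these alternatives. A pull gives evidence of order $\varepsilon^2$ against only one of them. Adding up the $K$ log-likelihood ratios makes this precise:

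\begin{lemma}
\label{lemma:lower}
For $0<\varepsilon,\delta<1/2$, every $(\varepsilon,\delta)$-PAC BME has sample complexity at least the left-hand side of \eqref{eq:main}, even if it need only be correct for Bernoulli rewards.
\end{lemma}

Lemmas~\ref{lemma:upper} and~\ref{lemma:lower} together prove Theorem~\ref{thrm:bme}.

\section{Conclusion}
\label{sec:conclusion}

We have reproved the sample complexity theorem of \cite{okw} and its consequences for mechanism design, without using any result on best arm identification, regret, or sequential testing. The factor $\log K$ disappears because the greedy rule itself limits how much reward each arm can lose.

The argument has two limitations. Algorithm~\ref{alg:greedy} always spends its full budget, so elimination methods may stop sooner on easy instances, and we make no claim about empirical performance. Also, as in \cite{okw}, the resulting mechanisms satisfy IR and WBB only in expectation over types.

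\appendix

\section{Details of Section~\ref{sec:bme}}
\label{sec:detail}

We check that \eqref{eq:main} has the stated order. For $\varepsilon\le1$ and $\delta\le1/2$, we have $\log(2/\delta)\le2\log(1/\delta)$ and $2K/\varepsilon+1\le3K/\varepsilon^2$. Hence the right-hand side is at most $6(K/\varepsilon^2)\log(1/\delta)$.

Now let $\varepsilon,\delta\le c<1/2$. Then $1-2\varepsilon\ge1-2c$. The ratio of $\log\frac1{4\delta(1-\delta)}$ to $\log\frac1\delta$ is positive and continuous on $(0,c]$ and tends to $1$ as $\delta\to0$, so it is bounded away from zero. Hence the left-hand side is $\Omega((K/\varepsilon^2)\log(1/\delta))$.

No such lower bound extends to $\varepsilon=1/2$, where the constant output $1/2$ is always correct. Nor does it extend to $(\varepsilon,\delta)=(1/4,1/2)$, where a fair guess between $1/4$ and $3/4$ suffices.

\section{Proofs}
\label{sec:proof}

We quote two textbook facts. \emph{Hoeffding's lemma} \cite{hoeffding}: if $Y$ takes values in $[0,1]$, then $\bE[e^{z(Y-\bE Y)}]\le e^{z^2/8}$ for all real $z$. \emph{Ville's inequality} \cite{ville}: a nonnegative supermartingale that starts at $1$ ever reaches a level $y>0$ with probability at most $1/y$.

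\subsection{Proofs of the lemmas in Section~\ref{sec:bme}}
\label{sec:proof:bme}

\begin{proof}[Proof of Lemma~\ref{lemma:line}]
Hoeffding's lemma with $z=8a$ gives $\bE[e^{8a(Y_j-\mu-a)}\mid Y_1,\ldots,Y_{j-1}]\le1$. Thus $\exp\bigl(8a\sum_{i\le j}(Y_i-\mu-a)\bigr)$ is a nonnegative supermartingale that starts at $1$. Apply Ville's inequality with $y=e^{8ab}$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lemma:upper}]
Substituting $b$ into $T$ gives the sample complexity. Let $Z_1,Z_2,\ldots$ be the reward sequence of a fixed best arm, and put $x=\mu_\star-\varepsilon/2$. Apply Lemma~\ref{lemma:line} with $a=\varepsilon/2$, so that $e^{-8ab}=\delta/2$, to $(X_s)$ with $\mu=\mu_\star$ and to $(1-Z_j)$ with $\mu=1-\mu_\star$. With probability at least $1-\delta$, we have both
\begin{align}
X_1+\cdots+X_T&\le T(\mu_\star+\varepsilon/2)+b,
\label{eq:above}\\
Z_1+\cdots+Z_j+b&\ge jx\qquad\text{for all $j\le T$}.
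\label{eq:below}
\end{align}
By \eqref{eq:below}, the index of the best arm is always at least $x$. Hence so is the index of any arm at the moment it is chosen. Rewards are nonnegative, so the last pull of arm $k$ shows that its final totals satisfy $S_k+b\ge x(m_k-1)$. Since $x\le1$,
\[
S_k\ge x\,m_k-(b+1),
\]
and this also holds for an arm that is never pulled. Summing over $k$ gives $T\hat\mu\ge Tx-K(b+1)$. Together with \eqref{eq:above}, this yields
\[
|\hat\mu-\mu_\star|\le\frac\varepsilon2+\frac{K(b+1)}{T}\le\varepsilon.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lemma:lower}]
Let the estimator have sample complexity $T$. By adding ignored pulls, assume that it makes exactly $T$. Fix $\gamma\in(\varepsilon,1/2)$, and put $p=1/2-\gamma$ and $q=1/2+\gamma$. Under $\bP_0$, all arms are Bernoulli with mean $p$. Under $\bP_k$, arm $k$ has mean $q$ instead. The estimator's random seed and $X_1,\ldots,X_T$ determine the run, and the likelihood ratio of $\bP_k$ to $\bP_0$ for these data is
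\[
L_k=\prod_{s:\,I_s=k}(q/p)^{2X_s-1}.
\]
Let $A=\{\hat\mu\ge1/2\}$. As $\gamma>\varepsilon$, both $\alpha=\bP_0(A)$ and $\beta=\bP_k(A^c)$ are at most $\delta$. Therefore
\[
e^{\frac12\bE_0[\log L_k]}
\le\bE_0\bigl[\sqrt{L_k}\bigr]
\le\sqrt{\alpha(1-\beta)}+\sqrt{\beta(1-\alpha)}
\le\sqrt{(\alpha+\beta)(2-\alpha-\beta)}
\le\sqrt{4\delta(1-\delta)}.
\]
The four steps use, in order, Jensen's inequality, Cauchy--Schwarz on $A$ and on $A^c$, Cauchy--Schwarz in $\bR^2$, and $\alpha+\beta\le2\delta<1$.

Take logarithms and sum over $k$. Each round appears in exactly one $L_k$, and $\bE_0[2X_s-1]=-2\gamma$, so
\[
K\log\frac1{4\delta(1-\delta)}
\le-\sum_{k=1}^K\bE_0[\log L_k]
=2\gamma T\log\frac qp
\le2\gamma T\,\frac{q-p}{p}
=\frac{8\gamma^2T}{1-2\gamma}.
\]
Letting $\gamma\downarrow\varepsilon$ completes the proof.
\end{proof}

\subsection{Proofs of the theorem and proposition in Section~\ref{sec:mechanism}}

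These two arguments follow \cite{okw}.

\begin{proof}[Proof of Theorem~\ref{thrm:mechanism}]
DE holds by the choice of $\phi^\star$. By \eqref{eq:payment}, if player $n$ has type $t_n$ and the reports are $t'$, its utility is
\[
v(\phi^\star(t');t_n)+\sum_{m\ne n}v(\phi^\star(t');t'_m)-\eta_n\le w^\star(t_n,t'_{-n})-\eta_n,
\]
where $t'_{-n}$ denotes the reports of the others. Equality holds when $t'_n=t_n$, which proves DSIC.

Under truthful reports, player $n$ thus has utility $w^\star(t)-\eta_n$, and the mediator receives $\sum_n\eta_n-(N-1)w^\star(t)$. So $\theta$-IR says that $\eta_n\le\kappa_n$ for all $n$, and $\rho$-WBB says that $\sum_n\eta_n\ge(N-1)\lambda$. Both follow from \eqref{eq:simplex} when all $N+1$ estimates are within their tolerances. By independence, this has probability at least $(1-\delta')^{N+1}=1-\delta$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:cost}]
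For each $n$, let arm $t_n\in\cT_n$ return $\theta(t_n)-w^\star(t)$ with $t\sim\bP[\,\cdot\mid t_n]$. This bandit has best mean $-\kappa_n$. A one-armed bandit that returns $w^\star(t)+\rho/(N-1)$ with $t\sim\bP$ has best mean $\lambda$. Rescale these $N+1$ bandits to $[0,1]$, and run Algorithm~\ref{alg:greedy} independently on each, with accuracy $\varepsilon/R$ and failure probability $\delta/(N+1)$. Bernoulli's inequality gives $\delta/(N+1)\le\delta'$, so by Lemma~\ref{lemma:upper} the outputs provide the required estimates. Each pull evaluates $w^\star$ once, and by Appendix~\ref{sec:detail} there are at most $6(N+1)K(R/\varepsilon)^2\log((N+1)/\delta)$ pulls.
\end{proof}

\end{document}
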